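\documentclass[11pt]{article}
\usepackage{amsmath,amsfonts,amsthm,amssymb}
\usepackage{fullpage}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\cH}{\mathcal H}
\newcommand{\kl}{\mathcal K}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf 1}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\pen}{pen}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}

\begin{document}

\title{The Price of the Lasso in Sparse Unsupervised Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper deals with Gaussian mixtures in which only $s$ of $d$ variables are relevant. Ga\"iffas and Michel proved a sparsity oracle inequality with remainder of order $s\ln d/n$ for a procedure that searches over sets of variables. We show that no Lasso-type penalty can replace this search, and we compute the loss. There is a balanced mixture with three components on which, for every such penalty and every tuning parameter, every critical point of the penalized likelihood has squared Hellinger error at least of order $(s\ln d/n)^{2/3}$. This rate is attained, for any fixed number of components, by penalizing the square roots of the between-variances. The $\ell_1$ and group penalties have exact worst-case rate $(s\ln d/n)^{1/2}$. Without constraints, the $\ell_1$-penalized estimator can be inconsistent for every tuning parameter although the clusters are far apart.
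\end{abstract}

\section{Introduction}

This paper deals with the estimation of a Gaussian mixture model (GMM) from unlabelled i.i.d.\ observations $X_1,\dots,X_n$ in $\R^d$, when $d$ is much larger than $n$ and the component means are supported on an unknown set of $s$ variables.

Two families of methods are in use. The first compares sets of variables, through a penalty on their size \cite{MM11} or through a prior. Ga\"iffas and Michel \cite{GM14} proved a sparsity oracle inequality for a generalized Bayesian posterior of this kind, in which ignorance of the support costs about $s\ln d/n$. The second family avoids the combinatorial search by subtracting a norm of the means from the log-likelihood. It includes the $\ell_1$ penalty of Pan and Shen \cite{PS07}, its grouped versions \cite{WZ08,XPS08}, and the weighted versions introduced for mixtures of regressions \cite{KC07,SBG10}.

Ga\"iffas and Michel observed that no oracle inequality was known for the second family in the unsupervised setting. They also found, in their second experiment, that the $\ell_1$ method usually merges two nearby clusters which their procedure separates. The most useful improvement of their result would be the same guarantee with a penalty in place of the search.

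Several upper bounds point in this direction. For mixtures of regressions, there are fast rates under a nonsingular Fisher information \cite{SBG10}, and slow rates without this assumption \cite{Mey13}. Regularized EM algorithms have fast rates when the clusters are separated and the initialization is good \cite{YC15,CMZ19}. The recent preprint \cite{LR26} gives, under regularity conditions, rates logarithmic in $d$ for penalized estimation of sparse Gaussian location mixtures. To our knowledge, it was not known whether some penalty and some tuning give the rate $s\ln d/n$ uniformly, as the search does.

This work has two purposes. First, we prove that no Lasso-type penalty does. The lower bound $(s\ln d/n)^{2/3}$ holds for all tuning parameters at once and for all critical points, so it applies even if the tuning and the initialization are chosen with knowledge of the truth. Second, we show that this bound is sharp and that the usual penalties do not reach it. The optimal penalty is built from the between-variance, the statistic used in \cite{GM14} to guide the search.

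The closest lower bounds concern linear regression, where separable penalties are slow on strongly correlated designs \cite{DHL17,ZWJ17}. Here the variables are independent within each cluster, and the obstacle is the singularity of mixtures at colliding components \cite{Chen95}. As in Bellec's analysis of the Lasso \cite{Bel18}, we show that a small tuning parameter lets noise in and that a large one creates bias. The main difficulty is the range in between, where many noise variables are selected with small coefficients and the criterion is not concave. The computational lower bounds for sparse mixtures \cite{FLWY18,BB19} lose a factor $s$ and are of another nature. Our bounds already hold for $s=2$, where the supports can be enumerated.

\section{The procedures}

\subsection{Constrained Gaussian mixture models}

Let $\phi$ be the density of $N(0,I_d)$. A parameter $\theta=(p,\mu)$ consists of a probability vector $p\in\R^K$ and a $K\times d$ matrix $\mu$, and
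\[
f_\theta=\sum_{k=1}^K p_k\,\phi(\cdot-\mu_k).
\]
Thus every procedure is given the true covariance. A $K\times d$ matrix $h$ has rows $h_k$ and columns $h^j$. We write $\norm{\cdot}$ for Euclidean and Frobenius norms, and $\norm{h}_1=\sum_j\norm{h^j}$. The matrix $h_J$ is obtained by setting the columns outside $J$ to zero. We put $\theta_J=(p,\mu_J)$ and $\theta+h=(p,\mu+h)$.

Fix $K\ge3$, $0<\underline p\le 1/(2K)$ and $\bar\mu\ge3$, and let
\[
\Theta=\{(p,\mu):\ p_k\ge\underline p,\ \norm{\mu_k}\le\bar\mu\ \text{ for all }k\}.
\]
Let $\Theta_s$ be the subset where $\mu$ has at most $s$ nonzero columns. For a fixed $a\in(0,1/2]$ we assume throughout that
\begin{equation}\label{eq:regime}
2\le s\le n^{1-a},\qquad n^{1+a}\le d\le n^{1/a},
\end{equation}
and we put
\[
\psi=\sqrt{\frac{\ln d}{n}},\qquad \eps=\sqrt{\frac{s\ln d}{n}}.
\]

\subsection{Lasso-type penalties}

We call \emph{Lasso-type} any penalty $\pen(\theta)=\sum_{j=1}^d\rho_p(\mu^j)$, where the $\rho_p$ are norms on $\R^K$ such that, for a constant $L$ and all admissible weights $p,p'$,
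\begin{equation}\label{eq:norm}
L^{-1}\norm m\le\rho_p(m)\le L\norm m,\qquad
|\rho_p(m)-\rho_{p'}(m)|\le L\norm{p-p'}\,\norm m .
\end{equation}
Every norm that does not depend on $p$ qualifies. This covers the $\ell_q$ norms with $q=1$ \cite{PS07}, $q=2$ \cite{XPS08} and $q=\infty$ \cite{WZ08}. The weighted norms $\sum_kp_k^\gamma|m_k|$ of \cite{KC07,SBG10} also qualify, and so does
\begin{equation}\label{eq:bv}
\rho^{\rm B}_p(m)=\Big(\sum_{k=1}^Kp_km_k^2\Big)^{1/2}.
\end{equation}
For a centered mixture, $\rho_p^{\rm B}(\mu^j)^2$ is the between-variance of variable $j$, so we call \eqref{eq:bv} the \emph{between-variance penalty}. It is an analogue of the standardized group Lasso \cite{ST12}.

With $P_n$ the empirical measure and $\lambda\ge0$, the criterion is
\[
F_\lambda(\theta)=P_n\ln f_\theta-\lambda\pen(\theta).
\]
We call $\theta\in\Theta$ a \emph{critical point} if, with $p$ held fixed, the one-sided derivative of $F_\lambda$ in every feasible direction of $\mu$ is nonpositive. Global maximizers, local maximizers and fixed points of the penalized EM algorithm are all critical points.

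\section{Main results}

We write $\cH^2(f,g)=1-\int\sqrt{fg}$ and $\kl(f,g)$ for the Kullback--Leibler divergence. Constants $c,C,c_0,\dots$ are positive and depend only on $K,\underline p,\bar\mu,L,a$, and also on $q$ in Theorem~\ref{thm:lq}. All statements hold for $n$ larger than such a constant.

The benchmark on $\Theta_s$ is the rate $s\ln d/n$. The maximum likelihood estimator over $\Theta_s$ attains it by Lemma~\ref{lem:mle}. So does the procedure of \cite{GM14}, with temperature $1/2$, an even split and fits restricted to $\Theta$. Indeed, Theorem~3.1 there bounds its risk by $C(\E\,\kl(f^*,f_{\hat\theta})+\eps^2)$, where $\hat\theta$ is the maximum likelihood fit on the true support, and $\kl\le C\cH^2$ for Gaussian location mixtures with means in a fixed ball \cite{JPW23}.

The lower bounds use one family of mixtures. Let $V,T$ be disjoint sets of $\lfloor s/2\rfloor$ variables, and let $v=\one_V/\sqrt{|V|}$ and $u=\one_T/\sqrt{|T|}$. For $\delta\le1$, define
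\begin{equation}\label{eq:example}
f^*_\delta=\tfrac23N(-v,I_d)+\tfrac16N(2v+\delta u,I_d)+\tfrac16N(2v-\delta u,I_d).
\end{equation}
This mixture is centered. It has a parameter in $\Theta_s$, obtained by repeating the first component $K-2$ times.

\begin{Theorem}\label{thm:lower}
Consider any Lasso-type penalty, and let the data have density $f^*=f^*_\delta$ with $\delta=\eps^{1/3}$. With probability at least $1-1/d$, for every $\lambda\ge0$ and every critical point $\theta$ of $F_\lambda$,
\[
\cH^2(f^*,f_\theta)\ge c\Big(\frac{s\ln d}{n}\Big)^{2/3}.
\]
\end{Theorem}

The exponent has a simple explanation. Keeping the noise out requires $\lambda\ge c\psi$. Separating the two close components then costs $\lambda\sqrt s\,\delta\ge c\eps\delta$ in penalty, and gains only about $\delta^4$ in likelihood. The next theorem shows that the bound is sharp in $n$, $d$ and $s$.

\begin{Theorem}\label{thm:upper}
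For any Lasso-type penalty there is a constant $\kappa$ with the following property. Let $f^*=f_{\theta^*}$ with $\theta^*\in\Theta_s$, and let $\hat\theta$ maximize $F_\lambda$ over $\Theta$ with $\lambda=\kappa\psi$. With probability at least $1-1/d$,
\[
\cH^2(f^*,f_{\hat\theta})\le C\Big(\frac{s\ln d}{n}\Big)^{1/2}.
\]
For the between-variance penalty, with the same probability,
\[
\cH^2(f^*,f_{\hat\theta})\le C\Big(\frac{s\ln d}{n}\Big)^{2/3}.
\]
\end{Theorem}

No separation is assumed, the tuning does not use $s$, and the exponent does not depend on $K$. The between-variance penalty depends only on the second moments of the mixing distribution. The usual penalties instead change when a component is duplicated, and this makes them slower.

\begin{Theorem}\label{thm:lq}
Let $\rho_p$ be the $\ell_q$ norm, with $1\le q<\infty$. Let $f^*=f^*_\delta$ with $\delta=c'\eps^{1/4}$ for a small enough constant $c'$. With probability at least $1-1/d$, for every $\lambda\ge0$ and every maximizer $\hat\theta$ of $F_\lambda$ over $\Theta$,
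\[
\cH^2(f^*,f_{\hat\theta})\ge c\Big(\frac{s\ln d}{n}\Big)^{1/2}.
\]
\end{Theorem}

The worst-case rate of the $\ell_1$ penalty is therefore exactly the square root of the benchmark. Forcing the means to share their support by taking $q=2$ does not change it.

The last theorem removes the constraints from the $\ell_1$ estimator and uses clusters that are far apart. Now let $V,T$ be disjoint with $|T|=t$ and $|V|=s-t$, and let
\begin{equation}\label{eq:far}
f^*=\tfrac13N(-2\cdot\one_V,I_d)+\tfrac13N(\one_V+\one_T,I_d)+\tfrac13N(\one_V-\one_T,I_d).
\end{equation}

\begin{Theorem}\label{thm:far}
Let $K=3$, let $\rho_p$ be the $\ell_1$ norm, and let $f^*$ be given by \eqref{eq:far} with $400<t\le c\,s\psi$. With probability at least $1-1/d$, for every $\lambda\ge0$, every maximizer $\hat\theta$ of $F_\lambda$ over all weights and all means satisfies $\cH(f^*,f_{\hat\theta})\ge1/10$.
\end{Theorem}

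For instance, one can take $s\approx n^{0.9}$ and $t\approx n^{0.4}$. The clusters are then at least about $2n^{0.2}$ standard deviations apart, and a search over supports is consistent by Lemma~\ref{lem:mle}. The $\ell_1$ estimator needs a sample size of order at least $s^2\ln d$ when $t$ is bounded.

These results do not cover concave penalties, adaptive reweighting, or refitting after selection. For the $\ell_\infty$ penalty and the weighted $\ell_1$ penalties, they only place the worst-case exponent between $1/2$ and $2/3$.

\section{Proofs}

Let $P$ be the law of the data, $S$ its set of relevant variables, and $N$ the complement of $S$. We say that an event has \emph{high probability} if its probability is at least $1-Cd^{-2}$. Each proof intersects a bounded number of such events, none of which depends on $\lambda$. When the weights $p$ are clear, we write $\pen(b)=\sum_j\rho_p(b^j)$ for any matrix $b$. The dual norms $\rho_p^*$ satisfy \eqref{eq:norm} as well, with $L^3$ in the second inequality. We use the Hoeffding, Bernstein and Gaussian concentration inequalities as in \cite{Ver18}.

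\subsection{Some preliminary tools}

Define the responsibilities and the score in direction $b\in\R^{K\times d}$ by
\[
\tau_k(\theta,x)=\frac{p_k\phi(x-\mu_k)}{f_\theta(x)},\qquad
D_\theta[b](x)=\sum_k\tau_k(\theta,x)\ip{b_k}{x-\mu_k}.
\]
Let $\Gamma$ be the matrix such that $\ip\Gamma b=P_nD_\theta[b]$ for all $b$. At a critical point where no constraint on $\mu$ is active, $\Gamma^j\in\lambda\,\partial\rho_p(\mu^j)$. Equivalently,
\begin{equation}\label{eq:kkt}
\rho^*_p(\Gamma^j)\le\lambda\quad\text{and}\quad\ip{\Gamma^j}{\mu^j}=\lambda\rho_p(\mu^j)\qquad\text{for all }j .
\end{equation}

Put $Y_b(x)=\norm b+\sum_k|\ip{b_k}x|$. Under any $f_\theta$ with $\theta\in\Theta$, its sub-Gaussian norm is at most $C\norm b$. The softmax map is Lipschitz, so for $\theta$ and $\theta+h$ in $\Theta$ the responsibilities differ by at most $CY_h$. Hence
\begin{equation}\label{eq:score}
|D_\theta[b]|\le CY_b,\qquad |D_{\theta+h}[b]-D_\theta[b]|\le CY_hY_b .
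\end{equation}
By the Cauchy--Schwarz inequality, for any function $U$ and densities $f,g$,
\begin{equation}\label{eq:cs}
\Big|\int U\,(f-g)\Big|\le2\,\cH(f,g)\Big(\int U^2(f+g)\Big)^{1/2}.
\end{equation}
The following consequence is standard, see \cite{DWYZ23}.

\begin{Lemma}\label{lem:mom}
Let $e,e'$ be orthonormal vectors, and let $Q$ be a polynomial in two variables of degree at most $5$, with coefficients bounded by a constant. The values of $\sum_kp_kQ(\ip{\mu_k}e,\ip{\mu_k}{e'})$ at two parameters $\theta,\theta'\in\Theta$ differ by at most $C\cH(f_\theta,f_{\theta'})$.
\end{Lemma}

\begin{proof}
The Hermite polynomials satisfy $\E\,{\rm He}_i(y+Z)=y^i$ for $Z\sim N(0,1)$. Replace each monomial $t^iy^j$ of $Q$ by ${\rm He}_i(\ip xe){\rm He}_j(\ip x{e'})$. The resulting function has the stated quantity as its mean under $f_\theta$, and its second moment is at most $C$. Apply \eqref{eq:cs}.
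\end{proof}

We always work on the event $\max_i\norm{X_i}\le d$, which has high probability. The \emph{grid} consists of matrices with entries in $d^{-10}\mathbb Z$, and of weights in a fixed $d^{-10}$-net of size at most $d^C$. Rounding a matrix towards zero onto the grid moves it by at most $Cd^{-9}$ and increases none of its column norms. On the parameter sets used below, $\ln f_\theta(x)$ and $D_\theta[b](x)$ with $\norm b\le1$ are Lipschitz in $(\theta,b)$ with constant $C(d+\norm x^2)$. Rounding therefore changes their integrals under $P_n$ and $P$ by at most $Cd^{-7}$. It changes Hellinger distances by at most $Cd^{-4}$.

\begin{Lemma}\label{lem:mle}
Define $\Theta_s'$ as $\Theta_s$ with $\bar\mu$ replaced by $\sqrt d$, and let $f^*$ have a parameter in $\Theta'_s$. With high probability, for all $\theta\in\Theta'_s$,
\[
P_n\ln(f_\theta/f^*)\le-2\cH^2(f^*,f_\theta)+C\eps^2 .
\]
\end{Lemma}

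\begin{proof}
For fixed $\theta$, we have $\E\exp\big(\frac n2P_n\ln(f_\theta/f^*)\big)\le\exp(-n\cH^2(f^*,f_\theta))$. Use Markov's inequality, a union bound over the $\exp(Cs\ln d)$ grid points of $\Theta'_s$, and rounding.
\end{proof}

Finally we recall two standard facts about sorted blocks. Order the columns of a matrix $b$ by decreasing norm. For an integer $r\ge1$, let $B_0$ hold the first $r$ columns, and for $l\ge1$ let $B_l$ hold those of rank in $(2^{l-1}r,2^lr]$. Each column norm in a block is at most the average over the preceding block. Therefore
\begin{equation}\label{eq:dyadic}
\sum_{l\ge1}\sqrt{2^lr}\,\norm{b_{B_l}}\le4\norm b_1 .
\end{equation}
For the same reason, consecutive blocks $B'_0,B'_1,\dots$ of equal size $r$ satisfy
\begin{equation}\label{eq:equal}
\sum_{l\ge0}\norm{b_{B'_l}}\le\norm b+\norm b_1/\sqrt r .
\end{equation}

\subsection{The noise variables}

For $j\in N$, let $W_j=(X_1^j,\dots,X_n^j)^\top$. These are independent standard Gaussian vectors, independent of the variables in $S$. For an $n\times K$ matrix $\tau$ whose rows are probability vectors, and $y\ge0$, put
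\[
z_j(\tau)=\frac{\tau^\top W_j}n,\qquad
A(\tau,p,y)=\Big(\sum_{j\in N}\big(\rho^*_p(z_j(\tau))-y\big)_+^2\Big)^{1/2}.
\]
We write $\tau(\theta)$ for the matrix with entries $\tau_k(\theta,X_i)$, and we put $\zeta=1/\ln d$. The next lemma says that $A$ is large for small thresholds, and that it is stable when the threshold is multiplied by $1\pm\zeta$.

\begin{Lemma}\label{lem:noise}
Fix a matrix $\mu^0$ supported on $S$. With high probability, for all such $\tau$, all admissible $p$ and all $y\ge0$:
\begin{enumerate}
\item[(i)] $A(\tau,p,y)\ge n^{a/5}$ if $y\le c_0\psi$;
\item[(ii)] $A(\tau,p,(1-\zeta)y)\le CA(\tau,p,(1+\zeta)y)+C\sqrt{\ln d}$;
\item[(iii)] if $\tau=\tau((p,\mu^0))$, then (ii) holds with $C\psi$ in place of $C\sqrt{\ln d}$.
\end{enumerate}
\end{Lemma}

\begin{proof}
Since $\norm\tau\le\sqrt n$, we have $A=0$ for $y\ge Ld$, so only thresholds in $[0,4Ld]$ matter. For deterministic $(\tau,p,y)$, let $\bar A=(\E A^2)^{1/2}$. As a function of $(W_j)_{j\in N}$, $A$ is Lipschitz with constant $L/\sqrt n$. Gaussian concentration and the Poincar\'e inequality give
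\[
\P\big(|A-\bar A|>L(1+\sqrt{2x})/\sqrt n\big)\le2e^{-x}.
\]
Both $A$ and $\bar A$ are Lipschitz in $(\tau,p,y)$ with constant $Cd$. A union bound over a $d^{-10}$-net, of size $\exp(Cn\ln d)$, gives $|A-\bar A|\le C\sqrt{\ln d}$ everywhere.

The matrices $\tau((p,\mu^0))$ depend only on the variables in $S$, and their entries are $C$-Lipschitz in $p$. Conditionally on these variables, a net of size $d^C$ suffices. Hence $|A-\bar A|\le C\psi$ for these matrices. It remains to study $\bar A$.

We have $\bar A^2=|N|\,\E(R(Z)-y)_+^2$, where $Z\sim N(0,I_K)$ and $R(z)=\rho_p^*((\tau^\top\tau)^{1/2}z/n)$. Some column of $\tau$ has sum at least $n/K$, hence norm at least $\sqrt n/K$. So $R(Z)$ stochastically dominates $|Z_1|/(LK\sqrt n)$. For $y\le c_0\psi$,
\[
\bar A^2\ge\frac{cd}n\,\P\big(|Z_1|>1+c_0LK\sqrt{\ln d}\big)\ge\frac cn\,d^{\,1-(c_0LK)^2}.
\]
By \eqref{eq:regime} this is at least $cn^{a/2}$ if $c_0$ is small. This proves (i).

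Let $\sigma=(1+\zeta)/(1-\zeta)$. By homogeneity,
\[
(R(Z)-(1-\zeta)y)_+\le(R(\sigma Z)-(1+\zeta)y)_+ .
\]
The density of $\sigma Z$ is at most $e^{2\zeta\norm z^2}$ times that of $Z$. This factor is bounded on the ball $\norm z^2\le C_1\ln d$. For $C_1$ large, the complement of the ball contributes at most $d^{-3}$ to $\E R(\sigma Z)^2$. Hence
\[
\bar A(\tau,p,(1-\zeta)y)\le C\bar A(\tau,p,(1+\zeta)y)+1/d,
\]
which proves (ii) and (iii).
\end{proof}

\begin{Lemma}\label{lem:lambda}
With high probability the following holds. If $p$ is admissible, $(\theta,\lambda)$ satisfies \eqref{eq:kkt} and $\norm{\mu_N}\le35$, then $\lambda\ge c_0\psi$ and $\mu$ has at most $m_0=\lceil n\ln^3d\rceil$ nonzero columns.
\end{Lemma}

\begin{proof}
Let $\tau=\tau(\theta)$. For $j\in N$ we have $\norm{\Gamma^j-z_j(\tau)}\le\norm{\mu^j}$. By \eqref{eq:kkt}, $A(\tau,p,\lambda)\le35L$. Lemma~\ref{lem:noise} then gives $\lambda\ge c_0\psi$ and $A(\tau,p,(1-\zeta)\lambda)\le C\sqrt{\ln d}$.

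If $\mu^j\ne0$ then $\rho_p^*(\Gamma^j)=\lambda$, so
\[
\zeta\lambda\le\big(\rho_p^*(z_j(\tau))-(1-\zeta)\lambda\big)_++L\norm{\mu^j}.
\]
Summing squares shows that there are at most $C\ln d/(\zeta\lambda)^2\le Cn\ln^2d$ such $j\in N$. Adding the columns in $S$ gives at most $m_0$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}\label{sec:lower}

In this section $f^*=f^*_\delta$ and $S=V\cup T$. We allow any $\delta\in[\eps^{1/3},\eps^{1/4}]$, and no constant depends on $\delta$. By \eqref{eq:regime}, $\delta\ln^3d\to0$ uniformly.

A \emph{base point} is a parameter $\theta^0=(p,\mu^0)\in\Theta$ in which each row of $\mu^0$ equals $-v$ or $2v$. We write $I_-$ and $I_+$ for the two corresponding sets of rows. We first describe the accurate fits.

\begin{Lemma}\label{lem:structure}
There is $c_1\in(0,1]$ with the following property. If $\theta\in\Theta$ and $H=\cH(f^*,f_\theta)\le c_1\delta^2$, then $\theta=\theta^0+h$ for a base point $\theta^0$ such that:
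\begin{enumerate}
\item[(i)] $\norm h\le C\delta$;
\item[(ii)] $|\sum_{I_+}p_k-\frac13|\le CH$, and the vectors $\bar h_\pm=\sum_{I_\pm}p_kh_k$ have norm at most $CH$;
\item[(iii)] $\norm{h_T}_1\ge c\sqrt s\,\delta$ and $|I_+|\ge2$.
\end{enumerate}
\end{Lemma}

\begin{proof}
We apply Lemma~\ref{lem:mom} to polynomials in $t_k=\ip{\mu_k}v$ and $y_k=\ip{\mu_k}e$, where $e$ is any unit vector orthogonal to $v$. The polynomial $(t+1)^2(t-2)^2$ shows that each $t_k$ is within $C\sqrt H$ of $-1$ or of $2$. This defines $\mu^0$. The polynomial $y^2$ gives $y_k^2\le C\delta^2$ for every $e$, and (i) follows.

Let $\chi$ be the cubic with $\chi(2)=1$ and $\chi(-1)=\chi'(-1)=\chi'(2)=0$. Then $|\chi(t_k)-\one_{k\in I_+}|\le CH$. At the true parameter, $\chi(t)$ has average $1/3$, while
\[
\chi(t)y,\quad(1-\chi(t))y,\quad\chi(t)(t-2),\quad(1-\chi(t))(t+1)
\]
have average zero. This gives (ii).

The polynomial $\chi(t)y^2$ with $e=u$ gives $\sum_{I_+}p_k\ip{h_k}u^2\ge\delta^2/3-CH\ge\delta^2/4$ if $c_1$ is small. So $|\ip{h_k}u|\ge\delta/2$ for some $k\in I_+$, and $\norm{h_T}_1\ge\sqrt{|T|}\,\delta/2$. If $I_+=\{k\}$, then (ii) gives $\norm{h_k}\le C\delta^2<\delta/2$, a contradiction.
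\end{proof}

For a base point $\theta^0$, define the matrix $g$ and the function $G$ by
\[
\ip gb=(P_n-P)D_{\theta^0}[b],\qquad G(h,b)=D_{\theta^0+h}[b]-D_{\theta^0}[b].
\]

\begin{Lemma}\label{lem:rem}
With high probability, the following holds with $\Lambda=C\psi\ln^2d$. For all base points, $\max_{j\in S}\norm{g^j}\le C\psi$. Moreover, for all $h$ with $\norm h\le1$ and at most $m_0$ nonzero columns, and for all $b$,
\begin{equation}\label{eq:rem}
|(P_n-P)G(h,b)|\le\Lambda\big(\norm h\,\norm b_1+\norm h_1\norm b\big)+d^{-2}\norm b .
\end{equation}
\end{Lemma}

\begin{proof}
The first claim follows from \eqref{eq:score}, Hoeffding's inequality and a union bound over the grid.

For the second, suppose first that $\norm b\le1$, that $b$ has at most $m_0$ nonzero columns, and that $p,h,b$ are on the grid. Let $h^{(l)}$ and $b^{(l)}$ keep the $2^l$ largest columns of $h$ and of $b$ respectively, with $h^{(-1)}=b^{(-1)}=0$. Write $\Delta_lh=h^{(l)}-h^{(l-1)}$, and similarly for $b$. Then $G(h,b)$ is the sum over $0\le l\le\lceil\log_2m_0\rceil$ of
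\[
G(h^{(l)},\Delta_lb)+\big(D_{\theta^0+h^{(l)}}-D_{\theta^0+h^{(l-1)}}\big)[b^{(l-1)}].
\]
By \eqref{eq:score}, this term has sub-exponential norm at most $C\omega_l$, where $\omega_l=\norm h\norm{\Delta_lb}+\norm{\Delta_lh}\norm b$. There are at most $\exp(C2^l\ln d)$ possible terms at level $l$. By Bernstein's inequality and a union bound, with high probability all of them, at all levels, deviate by at most
\[
C\omega_l(2^{l/2}\psi+2^l\psi^2)\le C\omega_l2^{l/2}\psi\ln^2d .
\]
Summing with \eqref{eq:dyadic} gives \eqref{eq:rem} without its last term. Rounding and homogeneity extend this to all $p,h$ and all $b$ with at most $m_0$ nonzero columns, with an additional error $Cd^{-7}\norm b$.

For general $b$, use the linearity of $G$ in $b$, inequality \eqref{eq:equal} with $r=m_0$, and $\norm h_1\le\sqrt{m_0}\norm h$.
\end{proof}

The next lemma is the central step. It shows that at an accurate critical point, the penalty on the noise variables pays for their contribution to the likelihood. This holds even when $\lambda$ is too small to exclude these variables.

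\begin{Lemma}\label{lem:key}
With high probability the following holds. Let $\lambda\ge0$, and let $\theta$ be a critical point of $F_\lambda$ with $H=\cH(f^*,f_\theta)\le c_1\delta^2$. Write $\theta=\theta^0+h$ as in Lemma~\ref{lem:structure}. Then \eqref{eq:kkt} holds, $\lambda\ge c_0\psi$, and for all $J\supset N$ and $r\in[0,1]$,
\begin{equation}\label{eq:key}
(P_n-P)D_{\theta^0+rh}[h_J]\le\lambda\pen(h_N)+CH\delta^2+\zeta\lambda\sqrt s\,\delta .
\end{equation}
\end{Lemma}

\begin{proof}
Since $\norm{\mu_k}\le2+C\delta<\bar\mu$, condition \eqref{eq:kkt} holds. Lemma~\ref{lem:lambda} gives $\lambda\ge c_0\psi$. Its proof bounds the number of nonzero columns of $h_N=\mu_N$ by $m_0-s$, so \eqref{eq:rem} applies to $rh$. Note that
\begin{equation}\label{eq:small}
\frac{\Lambda\delta}{\zeta\lambda}\le C\delta\ln^3d\to0 .
\end{equation}
For $j\in N$ we have $g^j=z_j(\tau(\theta^0))$. Put
\[
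\alpha_j^\pm=\big(\rho_p^*(g^j)-(1\pm\zeta)\lambda\big)_+,\qquad A_\pm^2=\sum_{j\in N}(\alpha_j^\pm)^2 .
\]

\emph{Step 1: a bound on $A_-$.} For $j\in N$, choose $m_j$ with $\rho_p(m_j)=1$ and $\ip{g^j}{m_j}=\rho^*_p(g^j)$. Let $b$ have columns $\alpha_j^+m_j$ on $N$ and zero elsewhere. Then
\[
\ip gb=A_+^2+(1+\zeta)\lambda\pen(b),\qquad\norm b\le LA_+,\qquad\norm b_1\le L\pen(b).
\]
By \eqref{eq:kkt},
\[
\lambda\pen(b)\ge P_nD_\theta[b]=\ip gb+PD_\theta[b]+(P_n-P)G(h,b).
\]
The score has mean zero under $f_\theta$, so \eqref{eq:cs} gives $|PD_\theta[b]|\le CH\norm b$. With \eqref{eq:rem} we obtain
\[
A_+^2+\zeta\lambda\pen(b)\le C\big(H+\Lambda\norm h_1+d^{-2}\big)A_++C\Lambda\delta\pen(b).
\]
By \eqref{eq:small}, the last term is absorbed by the left side. Lemma~\ref{lem:noise}(iii), applied to each of the $2^K$ possible matrices $\mu^0$, now gives
\begin{equation}\label{eq:A}
A_-\le C(A_++\psi)\le C\big(H+\Lambda\norm h_1+\psi\big).
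\end{equation}

\emph{Step 2: the linear term.} At a base point, $\tau_k/p_k$ and $\mu_k^0$ depend on $k$ only through its group $I_\pm$. The same is therefore true of $g^j_k/p_k$. Hence
\[
|\ip{g^j}{h^j}|\le C\norm{g^j}\,w_j,\qquad\text{where }w_j=|\bar h_+^j|+|\bar h_-^j|,
\]
and $\sum_jw_j^2\le CH^2$ by Lemma~\ref{lem:structure}(ii). In particular, the columns in $S$ contribute at most $C\eps H$ to $\ip g{h_J}$.

For $j\in N$, write $g^j$ as the sum of two nonnegative multiples of itself, with dual norms at most $(1-\zeta)\lambda$ and exactly $\alpha_j^-$. This gives
\[
\ip{g^j}{h^j}\le(1-\zeta)\lambda\rho_p(h^j)+C\alpha_j^-w_j .
\]
Sum over $j$, and use the Cauchy--Schwarz inequality, \eqref{eq:A}, and $\max(H,\eps,\psi)\le\delta^2$. We find
\[
\ip g{h_J}\le(1-\zeta)\lambda\pen(h_N)+CH\delta^2+C\Lambda\delta\norm h_1 .
\]

\emph{Step 3: the remainder.} By \eqref{eq:rem}, $|(P_n-P)G(rh,h_J)|\le C\Lambda\delta\norm h_1$. Moreover $\norm h_1\le L\pen(h_N)+C\sqrt s\,\delta$. By \eqref{eq:small}, the two terms $C\Lambda\delta\norm h_1$ add up to at most $\zeta\lambda\pen(h_N)+\zeta\lambda\sqrt s\,\delta$. This proves \eqref{eq:key}.
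\end{proof}

We can now prove Theorem~\ref{thm:lower}. Let $\theta$ be a critical point with $H\le c_1\delta^2$, and take $J=T\cup N$. Since $\mu_J=h_J$, condition \eqref{eq:kkt} gives
\begin{equation}\label{eq:euler}
P_nD_\theta[h_J]=\lambda\pen(h_T)+\lambda\pen(h_N).
\end{equation}
Grouping the rows of the base point, we have
\[
|D_{\theta^0}[h_J](x)|\le\underline p^{-1}\big(|\ip{(\bar h_+)_J}{x-2v}|+|\ip{(\bar h_-)_J}{x+v}|\big).
\]
By Lemma~\ref{lem:structure} and \eqref{eq:score}, the $L^2$ norm of $D_\theta[h_J]$ is therefore at most $C(H+\delta^2)\le C\delta^2$, under both $f^*$ and $f_\theta$. Its mean under $f_\theta$ is zero, so \eqref{eq:cs} gives $|PD_\theta[h_J]|\le CH\delta^2$.

Combining this with \eqref{eq:euler}, with \eqref{eq:key} for $r=1$, and with Lemma~\ref{lem:structure}(iii), we get
\[
c\lambda\sqrt s\,\delta\le\lambda\pen(h_T)\le CH\delta^2+\zeta\lambda\sqrt s\,\delta .
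\]
As $\zeta\to0$ and $\lambda\sqrt s\ge c_0\eps$, it follows that $H\ge c\eps/\delta$. Thus every critical point, for every $\lambda$, satisfies
\[
\cH(f^*,f_\theta)\ge c\min(\delta^2,\eps/\delta).
\]
Taking $\delta=\eps^{1/3}$ concludes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:upper}}

We first show that with high probability, for all $\theta\in\Theta$,
\begin{equation}\label{eq:chain}
|(P_n-P)\ln(f_\theta/f_{\theta_S})|\le C\big(\psi\norm{\mu_N}_1+\eps\norm{\mu_N}+d^{-2}\big).
\end{equation}
We may assume that $\theta$ is on the grid. Cut $N$ into the blocks $B_l$ of \eqref{eq:dyadic} for $b=\mu_N$ and $r=s$, and pass from $\theta_S$ to $\theta$ by restoring one block at a time. Restoring $B_l$ changes $\ln f$ by at most $CY_{\mu_{B_l}}$, whose sub-Gaussian norm is at most $C\norm{\mu_{B_l}}$. There are at most $\exp(C2^ls\ln d)$ possible increments at level $l$. By Hoeffding's inequality and a union bound, they all deviate by at most $C\psi\sqrt{2^ls}\,\norm{\mu_{B_l}}$. Summing with \eqref{eq:dyadic} proves \eqref{eq:chain}.

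The ratio $f^*/f_{\theta_S}$ depends only on the variables in $S$, on which $f_\theta$ and $f_{\theta_S}$ have the same marginal. Hence $\tilde f=f_\theta f^*/f_{\theta_S}$ is a density, and $\cH(\tilde f,f_\theta)=\cH(f^*,f_{\theta_S})$. Moreover,
\[
P\ln(f_\theta/f_{\theta_S})=-\kl(f^*,\tilde f)\le-2\cH^2(f^*,\tilde f).
\]
Add \eqref{eq:chain} and Lemma~\ref{lem:mle} for $\theta_S$, and use the triangle inequality. This gives
\[
P_n\ln(f_\theta/f^*)\le-\cH^2(f^*,f_\theta)+C\big(\eps^2+\psi\norm{\mu_N}_1+\eps\norm{\mu_N}\big).
\]
Now take $\theta=\hat\theta$, write $H=\cH(f^*,f_\theta)$, and use $F_\lambda(\theta)\ge F_\lambda(\theta^*)$. If $\kappa\ge CL$, the term $\lambda\pen(\mu_N)$ absorbs $C\psi\norm{\mu_N}_1$, so that
\begin{equation}\label{eq:basic}
H^2\le C\eps^2+C\eps\norm{\mu_N}+\kappa\psi\big(\pen(\theta^*)-\pen(\theta_S)\big).
\end{equation}
Since $\norm{\mu_N}\le C$ and $\pen(\theta^*)\le C\sqrt s$, we get $H^2\le C\eps$, which is the first claim.

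For the between-variance penalty, let $M=\sum_kp_k\mu_k\mu_k^\top$, and let $M^*$ be the same matrix for $\theta^*$. Then $\pen(\theta)=\sum_j\sqrt{M_{jj}}$. By Lemma~\ref{lem:mom}, $M-M^*$ has operator norm at most $CH$. Its rank is at most $2K$, so its nuclear norm is at most $CH$, and hence $\sum_j|M_{jj}-M^*_{jj}|\le CH$. It follows that
\[
\norm{\mu_N}^2\le\underline p^{-1}\sum_{j\in N}M_{jj}\le CH,\qquad
\pen(\theta^*)-\pen(\theta_S)\le\sum_{j\in S}|M_{jj}-M_{jj}^*|^{1/2}\le C\sqrt{sH}.
\]
Then \eqref{eq:basic} becomes $H^2\le C\eps^2+C\eps\sqrt H$, which gives $H^2\le C\eps^{4/3}$. \qed

\subsection{Proof of Theorem~\ref{thm:lq}}

We keep the notation of Section~\ref{sec:lower}. Let $\theta=\theta^0+h$ be a maximizer of $F_\lambda$ with $H\le c_1\delta^2$, and put $w=\sum_{I_+}p_k$, so that $|w-\frac13|\le C\delta^2$.

The $\chi^2$ divergence of $\frac12N(\delta,1)+\frac12N(-\delta,1)$ from $N(0,1)$ is $\cosh(\delta^2)-1$. Revealing the group label can only increase $\kl$. Hence
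\[
P\ln(f_\theta/f_{\theta^0})\le\kl(f^*,f_{\theta^0})\le C(w-\tfrac13)^2+\tfrac13(\cosh(\delta^2)-1)\le C\delta^4 .
\]
Integrating \eqref{eq:key} over $r\in[0,1]$ with $J=\{1,\dots,d\}$ gives
\[
(P_n-P)\ln(f_\theta/f_{\theta^0})\le\lambda\pen(h_N)+C\delta^4+\lambda\sqrt s\,\delta .
\]
Also $\pen(\theta)\ge\pen(\theta^0)+\pen(h_N)-C\sqrt s\,\delta$. Therefore
\begin{equation}\label{eq:value}
F_\lambda(\theta)\le F_\lambda(\theta^0)+C\delta^4+C\lambda\sqrt s\,\delta .
\end{equation}

Let $\theta'$ have one component at $2v$ with weight $w$, and $K-1$ components at $-v$ with weights $(1-w)/(K-1)\ge1/(2K)$. Then $\theta'\in\Theta$ and $f_{\theta'}=f_{\theta^0}$. A base point with $|I_+|=i$ has penalty $\sqrt{|V|}\,(2^qi+K-i)^{1/q}$, which is strictly increasing in $i$. Since $i\ge2$ for $\theta^0$, we have
\[
F_\lambda(\theta)\ge F_\lambda(\theta')\ge F_\lambda(\theta^0)+c\lambda\sqrt s .
\]
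Together with \eqref{eq:value}, $\delta\to0$ and $\lambda\ge c_0\psi$, this gives $\delta^4\ge c_2\eps$ for a constant $c_2$ that does not depend on $\delta$.

Choose $c'\le1$ with $c'^4<c_2$. For large $n$, the value $\delta=c'\eps^{1/4}$ lies in $[\eps^{1/3},\eps^{1/4}]$ and violates this inequality. So every maximizer has $H>c_1\delta^2$, that is, $H^2\ge c\eps$. \qed

\subsection{Proof of Theorem~\ref{thm:far}}

Let $\theta^*$ be the parameter in \eqref{eq:far}. Suppose that a maximizer $\theta$ has $\cH(f^*,f_\theta)<1/10$, so that the total variation distance is less than $0.15$.

Let $\Pi$ be the orthogonal projection on the span of the true and fitted means, which has dimension at most $6$. By Markov's inequality, $\P(\chi_6^2>100)\le0.06$. So the set $\{x:\norm{\Pi x-\mu_k^*}\le10\}$ has probability at least $0.94/3$ under $f^*$. It has probability at most $0.06$ under any fitted component whose mean is farther than $20$ from $\mu_k^*$. The fitted means within distance $20$ of $\mu^*_k$ therefore have total weight at least $1/10$. The true means are more than $40$ apart, because $400<t\le s/2$. After relabelling,
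\[
p_k\ge1/10\quad\text{and}\quad\norm{\mu_k-\mu_k^*}\le20\qquad\text{for }k=1,2,3.
\]
Condition \eqref{eq:kkt} holds and $\norm{\mu_N}\le35$. Lemma~\ref{lem:lambda} with $\underline p=1/10$ gives $\lambda\ge c_0\psi$.

By Jensen's inequality,
\[
\ln\frac{f_{\theta_S}}{f_\theta}\ge-D_\theta[\mu_N]-\frac12\max_k\norm{(\mu_N)_k}^2\ge-D_\theta[\mu_N]-200 .
\]
Since $P_nD_\theta[\mu_N]=\lambda\pen(\mu_N)$, we get $F_\lambda(\theta)\le F_\lambda(\theta_S)+200$. Lemma~\ref{lem:mle} and the bound $\pen(\theta_S)\ge\pen(\theta^*)-60\sqrt s$ then give
\[
F_\lambda(\theta)\le F_\lambda(\theta^*)+C+60\lambda\sqrt s .
\]

Let $\theta'$ have weights $(\frac13,\frac23,0)$ and means $(-2\cdot\one_V,\one_V,0)$. Then $\pen(\theta')\le\pen(\theta^*)-s$, and $\ln(f^*/f_{\theta'})(x)\le|\ip{\one_T}x|$. Each $|\ip{\one_T}{X_i}|$ is at most $t+\sqrt t\,|Z_i|$, with $Z_i$ i.i.d.\ standard normal. Their average is thus at most $2t$ with high probability, and
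\[
F_\lambda(\theta')\ge F_\lambda(\theta^*)-2t+\lambda s .
\]
As $\theta$ is a maximizer, $\lambda(s-60\sqrt s)\le2t+C$. The assumption on $t$ forces $s\to\infty$, so $c_0\psi s/2\le Ct$. This contradicts $t\le c\,s\psi$ when $c$ is small enough. \qed

\end{document}
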